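# A GOLDEN RATIO THRESHOLD FOR SUPERLINEAR CONVERGENCE OF A HYBRID CONJUGATE GRADIENT METHOD IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid conjugate gradient method of Chu, Su and Du never uses a positive parameter, and with exact line search it is the steepest descent method. We study it when the line search errors vanish with the gradient and have independent random signs. The objective is a strongly convex function of two variables with a locally Lipschitz Hessian, whose condition number at the minimizer is $\kappa$. If $1<\kappa<(3+\sqrt5)/2$, then from every initial point the method almost surely terminates or converges Q-superlinearly. This bound on $\kappa$ cannot be increased. For an open dense set of $\kappa\in(1,3+2\sqrt2)$, the same conclusion holds with positive probability from suitable initial points. On quadratics, however, Q-superlinear convergence has probability zero for a nowhere dense set of positive measure in this interval, and for all $\kappa\ge3+2\sqrt2$.

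AMS Mathematics Subject Classification: 65K05, 90C30, 37H15.
*Key words and phrases*: Nonlinear conjugate gradient method, negative parameter, superlinear convergence, line search, Lyapunov exponent.

## 1. Introduction

Let $f$ be a smooth function to be minimized without constraints, and write $g_k=\nabla f(x_k)$. A nonlinear conjugate gradient method has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2).\tag{1.1}$$

Fletcher and Reeves [1] took $\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$. Gilbert and Nocedal [2] extended the global convergence theory to $|\beta_k|\le\beta_k^{FR}$, which admits negative values. Chu, Su and Du [3] proposed a hybrid method that uses

$$\hat\beta_k=\frac{-\|g_k\|^2}{|g_{k-1}^Td_{k-1}|+\frac1u|g_k^Td_{k-1}|},\qquad 0<u<1,\tag{1.2}$$

when $\|g_k\|^2<|g_k^Td_k|$, and uses $\beta_k=0$ otherwise. They obtained $\liminf\|g_k\|=0$, without a rate. Their Wolfe-type line search and their general Wolfe line search both imply

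$$f(x_{k+1})-f(x_k)\le\max\{\delta\alpha_kg_k^Td_k,\,-\gamma\alpha_k^2\|d_k\|^2\},\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$

with constants $\delta,\gamma,\sigma\in(0,1)$.

The test in [3] contains $d_k$, which depends on $\beta_k$. We apply it to the trial direction $-g_k+\hat\beta_kd_{k-1}$. Since $|\hat\beta_kg_k^Td_{k-1}|<\|g_k\|^2$, the rule becomes

$$\beta_k=\begin{cases}\hat\beta_k,&g_k^Td_{k-1}>0,\\0,&g_k^Td_{k-1}\le0.\end{cases}\tag{1.4}$$

Thus the exact line search lies on a discontinuity of the method. A slightly short step causes a restart, while a slightly long step gives $\beta_k\approx-\beta_k^{FR}$. However small the line search errors are, their signs matter. We ask how fast the method converges when these signs are random and

$$|g_{k+1}^Td_k|\le\eta\|g_k\|\,\|g_{k+1}\|\,\|d_k\|\tag{1.5}$$

for some constant $\eta>0$. Measuring accuracy by the cosine of the angle between $g_{k+1}$ and $d_k$ is an idea used by Klessig and Polak [4].

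One would expect a linear rate at best. On quadratics, exact steepest descent is only linear unless it terminates at once [5], and the other branch of (1.4) has the opposite sign to the one that gives conjugacy. We show that this expectation is wrong for strongly convex functions of two variables with a locally Lipschitz Hessian.

Let $p\in(0,1)$ be the probability of a long step, and let $\kappa>1$ be the condition number at the minimizer. With $U_m$ the Chebyshev polynomials of the second kind, put

$$\Lambda=\frac{(1-p)^2}{2}\sum_{m=1}^\infty p^{m-1}\log|D_m|,\qquad D_m=2U_{m-1}(z)^2-1,\qquad z=\frac{\kappa-1}{2\sqrt\kappa}.\tag{1.6}$$

The value $-\infty$ is allowed. We prove the following.

- If $\Lambda<0$, the method terminates or converges Q-superlinearly with positive probability from suitable initial points. If also $\kappa\le3$, it does so almost surely from every initial point.
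- If $\Lambda>0$ and $f$ is quadratic, Q-superlinear convergence has probability zero.
- For every $p$, we have $\Lambda<0$ when $\kappa$ is below $(3+\sqrt5)/2$, the square of the golden ratio. Just above this value, most $\kappa$ in the sense of measure have $\Lambda>0$, although those with $\Lambda<0$ remain open and dense.

The closest results rest on other mechanisms. Restarted conjugate gradient methods converge $n$-step quadratically because their directions are asymptotically conjugate [6]. From an arbitrary downhill first direction, the classical method on a convex quadratic either terminates or is linear [7]. On quadratics in two variables, superlinear rates are known for the Barzilai–Borwein method [8], the alternate minimization method [9] and cyclic steepest descent, which is classified in [10] (see [11] for higher dimensions). These methods replace the exact step by another step. Here the steps are asymptotically exact and $\beta_k\le0$ throughout. To our knowledge, no superlinear rate was known in this setting. We do not claim an advantage over the restarted Fletcher–Reeves method.

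Following the direction of the gradient as a dynamical system is due to Akaike [5]. Deciding the stability of a common fixed point of random maps by a Lyapunov exponent is standard, see [12].

Section 2 states the randomized method and proves superlinear convergence. Section 3 proves the converse results and discusses the threshold.

## 2. Method 2.1 and its superlinear convergence analysis

**Method 2.1**

Step 1. Take $x_1\in R^2$, $\eta>0$ and $u,p,\delta,\gamma,\sigma\in(0,1)$. Put $d_1=-g_1$ and $k=1$.
Step 2. If $g_k=0$, terminate.
Step 3. Draw $s_k\in\{0,1\}$ independently of the past, with $\Pr(s_k=1)=p$.
Step 4. Choose $\alpha_k>0$ satisfying (1.3) and (1.5). Unless $g_{k+1}=0$, require $g_{k+1}^Td_k>0$ if $s_k=1$, and $g_{k+1}^Td_k\le0$ if $s_k=0$.
Step 5. Form $d_{k+1}$ from (1.1) and (1.4), increase $k$ by one and return to Step 2.

The choice in Step 4 may depend in any measurable way on the past, on $s_k$ and on further randomness, but not on later signs. For convenience we keep drawing signs after termination.

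**Assumption 2.2**

(i) The function $f:R^2\to R$ is strongly convex and has a locally Lipschitz Hessian. At the minimizer $x^*$, the Hessian has condition number $\kappa>1$.

(ii) Step 4 can be carried out at every iteration.

Fix a level set $\Omega$ containing $x_1$, and let $\mu I\preceq\nabla^2f\preceq LI$ on $\Omega$. Part (ii) holds if $\delta<\mu/(2L)$, or if $f$ is quadratic and $\delta<1/2$. In these cases the exact step satisfies (1.3) strictly. So either it reaches $x^*$, or all nearby steps on both sides of it satisfy (1.3) and (1.5).

Put $\rho_k=\|g_{k+1}\|/\|g_k\|$. We call a run *Q-superlinear* if it is infinite and $\rho_k\to0$. This limit is equivalent to $\|x_{k+1}-x^*\|/\|x_k-x^*\|\to0$. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on $f$, $\Omega$ and the parameters.

By (1.4), $g_k^Td_k\le-\|g_k\|^2$. Hence $f(x_k)$ decreases, and strong convexity gives

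$$\|x_l-x^*\|+\|g_l\|\le C\|g_k\|\qquad(l\ge k).\tag{2.1}$$

When $d_k=-g_k$, (1.3) gives $\alpha_k\ge(1-\sigma)/L$ and then $f(x_k)-f(x_{k+1})\ge\|g_k\|^2/C$. So $g_k\to0$ on every run with infinitely many restarts, and hence almost surely on infinite runs.

Choose orthonormal coordinates in which $x^*=0$ and $\nabla^2f(0)$ is a multiple of $\mathrm{diag}(1,\kappa)$. Let $\theta_k$ be the polar angle of $g_k$ modulo $\pi$. Let $v_k=-d_k/\|d_k\|$, and let $v_k^\perp$ be its rotation by $\pi/2$. Define $a_k>0$ and $w_k,t_k,r_k$ by

$$g_k=a_k(v_k+w_kv_k^\perp),\qquad g_{k+1}=a_k(-t_kv_k+r_kv_k^\perp).\tag{2.2}$$

Then $t_k=g_{k+1}^Td_k/|g_k^Td_k|$, and $w_k=0$ at a restart. Finally, put

$$h(\theta)=\frac{(1-\kappa)\sin\theta\cos\theta}{\cos^2\theta+\kappa\sin^2\theta}.$$

**Lemma 2.3.** *Let Assumption 2.2 hold and let $g_{k+1}\ne0$. Then*

$$r_k=w_k+(1+t_k)h_k,\qquad w_{k+1}=\frac{-s_kr_k}{1+(1+1/u)|t_k|},\qquad\rho_k^2=\frac{t_k^2+r_k^2}{1+w_k^2},\tag{2.3}$$

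*where $h_k=h(\theta_k-\arctan w_k)+O(\|g_k\|)$, with no error term if $f$ is quadratic. Uniformly for $w_k$ in a bounded set, we have $t_k=O(\|g_k\|)$ and*

$$\begin{aligned}\theta_{k+1}&=\theta_k-\arctan w_k+\tfrac\pi2+O(\|g_k\|),\\w_{k+1}&=-s_k\big(w_k+h(\theta_k-\arctan w_k)\big)+O(\|g_k\|).\end{aligned}\tag{2.4}$$

*Proof.* We have $g_{k+1}-g_k=-\alpha_k\|d_k\|H_kv_k$, where $H_k$ is the mean Hessian along the step. Comparing the two components in (2.2) gives the formula for $r_k$, with

$$h_k=-\frac{(v_k^\perp)^TH_kv_k}{v_k^TH_kv_k}.$$

The angle of $v_k$ is $\theta_k-\arctan w_k$, and $H_k=\nabla^2f(0)+O(\|g_k\|)$ by (2.1). This gives the estimate of $h_k$.

If $s_k=0$, then $w_{k+1}=0$. If $s_k=1$, then $t_k>0$ and

$$-d_{k+1}=g_{k+1}-\frac{\|g_{k+1}\|^2}{a_k(1+t_k/u)}v_k.$$

Since $\det(v_k,g_{k+1})=a_kr_k$ and $v_k^Tg_{k+1}=-a_kt_k$, we get

$$w_{k+1}=\frac{\det(d_{k+1},g_{k+1})}{d_{k+1}^Tg_{k+1}}=\frac{-r_k}{1+t_k+t_k/u}.$$

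The formula for $\rho_k$ follows from (2.2).

Condition (1.5) says that

$$|t_k|\le\eta\|g_k\|\sqrt{t_k^2+r_k^2}=\eta\|g_k\|\rho_k\sqrt{1+w_k^2}.\tag{2.5}$$

As $\rho_k\le C$, we have $t_k=O(\|g_k\|)$ for bounded $w_k$. By (2.5), the lines spanned by $g_{k+1}$ and $v_k^\perp$ make an angle of at most $\frac\pi2\eta\|g_k\|$. These two facts and (2.3) give (2.4). □

Near the coordinate axes, $h(j\pi/2+y)=c_jy+O(y^2)$, where $c_j=1-\kappa$ for even $j$ and $c_j=1-1/\kappa$ for odd $j$. For $j\in\{0,1\}$, define

$$P_0^j=P_1^j=1,\qquad P_{l+2}^j=P_l^j+c_{j+l}P_{l+1}^j.\tag{2.6}$$

**Lemma 2.4.** *For all $m\ge1$, we have $|P_m^0P_m^1|=|D_m|$.*

*Proof.* Write $U_l=U_l(z)$, with $U_{-1}=0$ and $U_{-2}=-1$. Put $Q_l=U_{l-1}-\kappa^{-1/2}U_{l-2}$, and let $\nu_0=\sqrt\kappa$, $\nu_1=1$ and $\nu_{l+2}=-\nu_l$. Then $\nu_0Q_0=\nu_1Q_1=1$, and the Chebyshev recurrence gives

$$\nu_{l+2}Q_{l+2}-\nu_lQ_l=-2z\nu_lQ_{l+1}=c_l\nu_{l+1}Q_{l+1}.$$

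Hence $P_m^0=\nu_mQ_m$. We obtain $P_m^1$ by replacing $\kappa$ with $1/\kappa$, which replaces $z$ with $-z$ and $|\nu_m|$ with $1/|\nu_m|$. Therefore

$$\begin{aligned}|P_m^0P_m^1|&=|U_{m-1}-\kappa^{-1/2}U_{m-2}|\,|U_{m-1}+\kappa^{1/2}U_{m-2}|\\&=|U_{m-1}^2+2zU_{m-1}U_{m-2}-U_{m-2}^2|.\end{aligned}$$

The identity $U_{m-1}^2-2zU_{m-1}U_{m-2}+U_{m-2}^2=1$ completes the proof. □

We now divide the run into blocks. Let $k_1=1$, and let $k_2<k_3<\cdots$ be the indices $k$ with $s_{k-1}=0$. Block $i$ consists of the iterations $k_i\le k<k_{i+1}$. The lengths $m_i=k_{i+1}-k_i$ are independent copies of a variable $m$ with $\Pr(m=l)=(1-p)p^{l-1}$.

Let $\mathcal G_i$ be the $\sigma$-field of the history before $s_{k_i}$ is drawn. At the start of block $i$, write

$$\theta_{k_i}=j_i\frac\pi2+y_i,\qquad b_i=\|g_{k_i}\|^{1/2},\qquad Y_i=|y_i|+b_i,$$

where $j_i\in\{0,1\}$ and $-\pi/4<y_i\le\pi/4$. Thus $Y_i$ is small when the gradient is small and nearly parallel to an eigenvector.

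**Lemma 2.5.** *Let Assumption 2.2 hold. There is $K\ge2$ such that $|P_l^j|\le K^l$ and the following is true. If $K^{m_i}Y_i^{1/2}\le\epsilon\le1$ and the method does not reach $x^*$ in block $i$, then*

$$j_{i+1}\equiv j_i+m_i\pmod 2,\qquad|y_{i+1}-P_{m_i}^{j_i}y_i|+b_{i+1}\le\epsilon Y_i,\tag{2.7}$$

*and $\rho_k\le K^{m_i}Y_i$ throughout the block.*

*Proof.* For $k=k_i+l$, write $\theta_k=(j_i+l)\pi/2+\xi_l$, where $\xi_0=y_i$ and the later representatives $\xi_l$ are given by (2.4). Put $Z_l=(\xi_l,w_k,\|g_k\|^{1/2})$ and use the $\ell_1$ norm, so that $|Z_0|=Y_i$.

While $|Z_l|\le1$, Lemma 2.3 gives $\rho_k\le C|Z_l|$, and hence $\|g_{k+1}\|^{1/2}=O(|Z_l|^{3/2})$. Expanding (2.4), we obtain, for some $C\ge1$,

$$Z_{l+1}=M_lZ_l+E_l,\qquad\|M_l\|\le C,\qquad|E_l|\le C|Z_l|^{3/2},$$

where

$$M_l(\xi,w,b)=\big(\xi-w,\ -s_k(w+c_{j_i+l}(\xi-w)),\ 0\big).$$

If $K\ge4C$, induction gives $|Z_l|\le(2C)^lY_i\le1/2$ for $l\le m_i$. This proves the assertions on $j_{i+1}$ and $\rho_k$. For $K$ large enough, the errors $E_l$ contribute at most

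$$\sum_{l<m_i}C^{m_i-l}(2C)^{3l/2}Y_i^{3/2}\le K^{m_i}Y_i^{3/2}\le\epsilon Y_i$$

to $Z_{m_i}$.

Without the errors we have $\xi_1=\xi_0$. Since $s_k=1$ except at the last iteration of the block, eliminating $w$ then gives $\xi_{l+2}=\xi_l+c_{j_i+l}\xi_{l+1}$ for $l\le m_i-2$. This is (2.6), so (2.7) follows. The bound on $|P_l^j|$ follows from (2.6) for large $K$. □

Given $i$ and $j\in\{0,1\}$, put

$$\hat j_n=(j+m_i+\dots+m_{n-1})\bmod2,\qquad\hat P_n=P_{m_n}^{\hat j_n}\qquad(n\ge i).$$

The pairs $(\hat j_n,m_n)$ form an irreducible Markov chain. Its stationary law is the product of the uniform law and the law of $m$. By the ergodic theorem for Markov chains [13], for each $\epsilon>0$ we have almost surely

$$\frac1n\sum_{l=i}^{n}\log(|\hat P_l|+\epsilon)\longrightarrow\lambda_\epsilon:=\frac12\sum_{j=0}^1E\log(|P_m^j|+\epsilon).\tag{2.8}$$

By monotone convergence and Lemma 2.4, $\lambda_\epsilon$ decreases to $\lambda_0=\Lambda/(1-p)$ as $\epsilon\downarrow0$. If $\Lambda>-\infty$, both $\log|P_m^j|$ are integrable, and (2.8) also holds for $\epsilon=0$. Moreover, almost surely,

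$$m_n/n\to0,\qquad k_n/n\to1/(1-p).\tag{2.9}$$

We also use Lévy's zero-one law [13]: for any event $A$ determined by the run, $\Pr(A\mid\mathcal G_i)$ tends almost surely to the indicator of $A$.

**Theorem 2.6.** *Let Assumption 2.2 hold and let $\Lambda<0$. Let $S$ be the event that Method 2.1 terminates or satisfies*

$$\limsup_{k\to\infty}\frac1k\log\rho_k\le\Lambda.\tag{2.10}$$

*(i) We have $\Pr(S)\to1$ as $Y_1\to0$, uniformly over the choices in Step 4.*

*(ii) If $\kappa\le3$, then $\Pr(S)=1$ for every $x_1$.*

*Proof.* Choose $\epsilon\in(0,1)$ with $\lambda_\epsilon<0$. Start the chain at block $i$ with $j=j_i$, and put

$$R=\sup_{n\ge i}K^{2m_n}\prod_{l=i}^{n-1}(|\hat P_l|+\epsilon).$$

By (2.8) and (2.9), $R$ is almost surely finite. Its law given $\mathcal G_i$ depends only on $j_i$.

Suppose that $RY_i\le\epsilon^2$ and that the run is infinite. Lemma 2.5 and induction give

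$$j_n=\hat j_n,\qquad Y_n\le Y_i\prod_{l=i}^{n-1}(|\hat P_l|+\epsilon)\qquad(n\ge i).$$

Thus $Y_n$ decays exponentially, and $K^{m_n}Y_n^{1/2}\to0$. For large $n$ we may therefore apply Lemma 2.5 with any smaller $\epsilon$. This gives $\limsup n^{-1}\log Y_n\le\lambda_0$. The bound $\rho_k\le K^{m_n}Y_n$ and (2.9) now yield (2.10). Hence there is a function $\psi$ such that

$$\Pr(S\mid\mathcal G_i)\ge\psi(Y_i),\qquad\psi(Y)\to1\quad\text{as }Y\to0.\tag{2.11}$$

Taking $i=1$ proves (i).

By (2.11) and Lévy's law, (ii) follows once we show that $\liminf Y_i=0$ almost surely on infinite runs. We already know that $b_i\to0$. On a block of length two, (2.4) gives

$$\theta_{k_{i+1}}=T(\theta_{k_i})+O(b_i^2),\qquad T(\theta)=\theta+\arctan h(\theta).\tag{2.12}$$

For $0<\theta<\pi/2$, we have $T(\theta)=2\theta-\arctan(\kappa\tan\theta)$ and

$$\theta<\arctan(\kappa\tan\theta)<\kappa\theta\le3\theta.$$

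Since $T$ is odd,

$$|T(\theta)|<|\theta|\qquad(0<|\theta|<\pi/2).\tag{2.13}$$

Fix a small $\zeta>0$. By compactness, some iterate $T^N$ maps $[-\pi/2+\zeta,\pi/2-\zeta]$ into $[-\zeta/2,\zeta/2]$. Almost surely, strings of $N$ consecutive blocks of length two occur infinitely often. By (2.12), every sufficiently late string has $|y_i|\le\zeta$ at its beginning or at its end. Hence $\liminf|y_i|=0$. □

**Theorem 2.7.** *Let Assumption 2.2 hold with $1<\kappa<(3+\sqrt5)/2$. Then, for every $p\in(0,1)$,*

$$\Lambda\le-c,\qquad c=\frac{4p(1-p)z^2(1-4z^2)}{(1+p)^3}>0.$$

*From every initial point, Method 2.1 almost surely either terminates or converges Q-superlinearly with*

$$\|g_k\|\le\exp\big(-(c/2-o(1))k^2\big).$$

*Proof.* For $0<z<1$, write $z=\cos\omega$, so that $U_{m-1}(z)=\sin m\omega/\sin\omega$. Then

$$D_m^2-1=\frac{4\cos^2\omega\,\sin^2m\omega-\sin^22m\omega}{\sin^4\omega}.$$

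Summing a geometric series gives

$$E\sin^2m\omega=\frac{(1+p)\sin^2\omega}{B(\omega)},\qquad B(\omega)=(1-p)^2+4p\sin^2\omega\le(1+p)^2.$$

Using this at $\omega$ and at $2\omega$, we find

$$E(D_m^2-1)=\frac{16p(1+p)z^2(4z^2-1)}{B(\omega)B(2\omega)}.\tag{2.14}$$

The assumption on $\kappa$ means that $0<z<1/2$. Since $\log x\le x-1$,

$$\Lambda=\frac{1-p}4E\log D_m^2\le\frac{1-p}4E(D_m^2-1)\le-c.$$

As $\kappa<3$, Theorem 2.6(ii) applies. Summing the resulting bounds on $\log\rho_k$ gives the estimate of $\|g_k\|$. □

## 3. Discussions of Method 2.1 and sharpness of the threshold

We first show that $\Lambda$ is the true exponent on quadratics.

**Theorem 3.1.** *Let Assumption 2.2 hold and let $f$ be quadratic.*

*(i) If $\Lambda>0$, then for every $x_1$ the probability of a Q-superlinear run is zero.*

*(ii) If $\Lambda<0$, then almost surely an infinite run that satisfies (2.10) does so with equality.*

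*Proof.* Part (ii) is trivial for $\Lambda=-\infty$, so let $\Lambda$ be finite.

*Entering a cone.* We claim that, almost surely, a Q-superlinear run satisfies

$$y_i\to0,\qquad b_i\le|y_i|\quad\text{for infinitely many }i.\tag{3.1}$$

At $k=k_i$, (2.3) and (2.5) give $r_k=(1+t_k)h(\theta_k)$ and $\rho_k=(1+o(1))|h(\theta_k)|$. Hence, for large $i$,

$$|y_i|/C\le\rho_{k_i}\le C|y_i|.\tag{3.2}$$

In particular, $y_i\ne0$ for large $i$, and $y_i\to0$. For a late block of length one, (2.2) gives $j_{i+1}=1-j_i$ and $y_{i+1}=y_i+\arctan(t_k/r_k)$. By (2.5) and (3.2),

$$|y_{i+1}-y_i|\le Cb_i^2,\qquad b_{i+1}^2\le C|y_i|b_i^2.\tag{3.3}$$

In such a block $t_k\le0$. If $j_i=0$, then $r_k$ and $y_i$ have opposite signs, so $|y_{i+1}|\ge|y_i|$.

Three consecutive blocks of length one occur infinitely often. Hence there are infinitely many $i$ with $j_i=0$ and $m_i=m_{i+1}=1$. Along these, (3.3) gives in turn

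$$b_{i+1}^2=o(|y_{i+1}|),\qquad y_{i+2}=(1+o(1))y_{i+1},\qquad b_{i+2}^2=o(y_{i+2}^2).$$

This proves (3.1).

*Staying in the cone.* Fix $\epsilon\in(0,1/4]$, and put $\ell_n=\log(1/|y_n|)$ and

$$V(m)=\log2+2\log\frac{K^m}{\epsilon\min\{1,|P_m^0|,|P_m^1|\}}.$$

Then $EV(m)<\infty$. Call block $n$ *good* if $\ell_n\ge V(m_n)$.

Suppose that $b_n\le|y_n|$, and that block $n$ is good and does not reach $x^*$. Lemma 2.5 applies with $\epsilon\min\{1,|P_{m_n}^{j_n}|\}$ in place of $\epsilon$. It gives $j_{n+1}\equiv j_n+m_n$ and

$$|y_{n+1}|\ge(1-2\epsilon)|P_{m_n}^{j_n}||y_n|\ge b_{n+1}.\tag{3.4}$$

*Proof of (ii).* By (2.10) and (3.2), $\ell_n$ grows at least linearly, whereas $V(m_n)=o(n)$ almost surely. So all late blocks are good. From (3.1), (3.4) and (2.8) we get

$$\liminf n^{-1}\log|y_n|\ge\lambda_0+\log(1-2\epsilon).$$

Letting $\epsilon\to0$ and using (3.2) and (2.9) proves (ii).

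*Proof of (i).* Choose $\epsilon$ with $\lambda_0+\log(1-2\epsilon)>0$. Let $W_n$ be the sum of the first $n$ terms $\log((1-2\epsilon)|\hat P_l|)$ along the chain. By (2.8), $W_n\to\infty$ almost surely. Choose integers $N$ and $q$ such that, for both initial values of $j$,

$$\Pr(W_n\ge1\text{ for all }n\ge N)\ge\frac12,\qquad2N\sum_{l\ge q}\Pr(V(m)>l)\le\frac12.$$

Condition on $\mathcal G_i$, and suppose that $0<b_i\le|y_i|$. Let $\tau$ be the first $n\ge i$ such that $\ell_n<q$, or block $n$ is not good, or block $n$ reaches $x^*$. Inequality (3.4) holds for $i\le n<\tau$, so $\tau$ is almost surely finite.

Fix an integer $l\ge q$, and call $n\in[i,\tau]$ a visit if $l\le\ell_n<l+1$. Whether $n$ is a visit is determined by $\mathcal G_n$. By (3.4), after a visit at $n$ there is conditional probability at least $1/2$ of no visit from $n+N$ onward. The number of visits therefore exceeds $aN$ with probability at most $2^{-a}$, for each integer $a\ge0$. Its expectation is at most $2N$.

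At each visit, the block fails to be good with conditional probability at most $\Pr(V(m)>l)$. Summing over $l$, the probability that $\ell_\tau\ge q$ and block $\tau$ is not good is at most $1/2$. So, with probability at least $1/2$, the method terminates or $|y_n|>e^{-q}$ for some $n\ge i$.

Let $A_I$ be the event that the run is infinite and $|y_n|\le e^{-q}$ for all $n\ge I$. We have shown that $\Pr(A_I\mid\mathcal G_i)\le1/2$ whenever $i\ge I$ and $0<b_i\le|y_i|$. By (3.1) and Lévy's law, the Q-superlinear runs in $A_I$ have probability zero. By (3.1) again, almost every Q-superlinear run belongs to some $A_I$. □

Next we examine the sign of $\Lambda$ beyond the range of Theorem 2.7.

**Theorem 3.2.** *Fix $p\in(0,1)$, and put $\kappa_0=(3+\sqrt5)/2$.*

*(i) If $\kappa\ge3+2\sqrt2$, then $\Lambda>0$.*

*(ii) The set $\{\kappa:\Lambda<0\}$ is open and dense in $(1,3+2\sqrt2)$.*

*(iii) At $\kappa_0$ we have $\Lambda=0$. The proportion, in Lebesgue measure, of the points of $(\kappa_0,\kappa_0+\zeta)$ at which $\Lambda>0$ tends to one as $\zeta\downarrow0$.*

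*Proof.* (i) Here $z\ge1$, so $U_{m-1}(z)\ge m$ and $D_m\ge2m^2-1$.

(ii) Here $0<z<1$. Each $\log|D_m|$ is upper semicontinuous in $z$ and is at most $\log(2m^2)$. Hence $\Lambda$ is upper semicontinuous, and the set is open. On any interval of $\omega$, the function $\sin^2m\omega$ takes both values $0$ and $1$ when $m$ is large. So $D_m$ has a zero in that interval, and there $\Lambda=-\infty$.

(iii) At $\kappa_0$ we have $z=1/2$ and $\omega=\pi/3$. Thus $U_{m-1}^2\in\{0,1\}$ and $D_m^2=1$ for all $m$, which gives $\Lambda=0$.

Now let $z=1/2+t$, with $0<t\le t_0$ and $t_0$ small. On $[1/2,3/4]$, the functions $D_m$ are uniformly bounded and have derivatives $O(m)$. So $|D_m^2-1|\le C_1mt$ for some constant $C_1$. For $m\le1/(2C_1t)$, this gives

$$\log D_m^2\ge D_m^2-1-C_1^2m^2t^2.$$

For larger $m$ we exclude parameters, as is usual with small divisors. For every $m>1/(2C_1t_0)$, remove all $z$ within $m^{-4}$ of a root of $D_m$. Since $D_m$ has degree $2m-2$, the total length removed is at most

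$$\sum_{m>1/(2C_1t_0)}4m^{-3}=O(t_0^2).$$

The leading coefficient of $D_m$ is at least one. Hence, for the remaining $z$ and all $m>1/(2C_1t)$, we have $|D_m|\ge m^{-8m}$ and

$$\log D_m^2\ge D_m^2-1-C-16m\log m.$$

The law of $m$ has an exponential tail, so the two estimates give

$$E\log D_m^2\ge E(D_m^2-1)-O(t^2).$$

By (2.14), the first term on the right is at least a positive multiple of $t$. Therefore $\Lambda>0$ at all remaining $z$ when $t_0$ is small. As $\kappa\mapsto z$ is a diffeomorphism, (iii) follows. □

**Discussion 3.1.** On quadratics, termination is exceptional. It requires a search line through $x^*=0$, that is, $\det(x_k,d_k)=0$. Suppose that $\det(x_k,d_k)\ne0$, and consider

$$\det(x_{k+1},d_{k+1})=-\det(x_{k+1},g_{k+1})+\beta_{k+1}\det(x_k,d_k)$$

as a function of $\alpha_k$. The first term is a polynomial that vanishes only where the search line crosses an axis. The formula for $\beta_{k+1}$ on the branch $t_k>0$ extends to a rational function with a pole at $t_k=-u$. So on each branch the determinant has finitely many zeros.

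Consequently, if $x_1-x^*$ is nonzero and not an eigenvector, and the conditional laws of the steps have no atoms, the run is almost surely infinite. Theorems 3.1 and 3.2 then show that, for every $p$, the number $(3+\sqrt5)/2$ in Theorem 2.7 cannot be replaced by a larger one. Below $3+2\sqrt2$, the condition numbers with $\Lambda>0$ form a nowhere dense set of positive measure. One of them is $\kappa=2+\sqrt3$, where $|D_m|$ repeats the values $1,3,1,1$.

**Discussion 3.2.** There is also a deterministic version. Let Assumption 2.2 hold with $1<\kappa\le3$, and replace Step 3 by the pattern $1,0,1,0,\dots$. Then every infinite run is Q-superlinear.

To see this, take $|\theta_{k_i}|\le\pi/2$, fix a small $\zeta>0$, and use (2.12) and (2.13). For large $i$, the quantity $|\theta_{k_i}|$ decreases by a fixed amount while it lies in $[\zeta,\pi/2-\zeta]$, and it never increases by more than $\zeta$. It therefore eventually stays below $2\zeta$ or stays above $\pi/2-\zeta$. Hence $Y_i\to0$, and Lemma 2.5 gives $\rho_k\to0$.

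**Discussion 3.3.** The results also apply to strongly convex quadratics on $R^n$ whose Hessian has exactly two distinct eigenvalues, because the iterates then stay in a plane. We have not treated three or more eigenvalues, or the case $\Lambda=0$. We do not know whether Theorem 2.6(ii) holds for $\kappa>3$. Theorem 3.1 excludes Q-superlinear convergence only, and makes no claim about R-superlinear convergence.
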